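# A Globally Convergent Iterative Method for Fixed-Endpoint Optimal Control of Bilinear Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-endpoint optimal control problems for bilinear ensembles are often solved through a sequence of problems for linear ensembles. The convergence theorem of Wang and Li for such a scheme requires a large control weight and controllability at every iteration. We construct an iteration that needs neither. Each step solves a convex problem for the linearized ensemble and simulates one trial control from a prescribed list. For all weights, all initial controls and every exactly reachable target, the iterates converge in $L^2$ to the set of globally optimal controls. If the optimal cost has a proximal subgradient at the target, as it does for a dense set of reachable targets, they converge to the unique optimal control at an asymptotically geometric rate. Without the trial controls, the iteration converges to an extremal, possibly missing the target, for all finite ensembles, for generic continuum ensembles, and for the Bloch ensemble with Larmor dispersion. An example shows that, for methods reading the target with finite precision, convergence to the optimal set cannot in general be strengthened to convergence to one control.

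## 1. Introduction

In magnetic resonance, atom interferometry and neural stimulation, a single input acts on a population of systems whose parameters differ. A basic design task is to bring the whole population to a prescribed profile at a prescribed time, at the least cost. For bilinear systems this problem is nonconvex. For a continuum of systems it is also ill posed, because the derivative of the map from controls to final profiles is compact.

Linear ensembles are more tractable, since their minimum-energy controls are given by a singular value expansion [19]. Wang and Li [24], building on Hofer and Tibken [17], therefore replace the bilinear problem by a sequence of linear ones. Their convergence results [24, Theorems 3.2 and 5.1] assume that each linear system in the sequence is controllable, or satisfies Picard's conditions. The contraction argument also takes the control weight $R$ large. Global optimality of the limit requires further smoothness of a value function [24, Theorem 4.1]. These hypotheses are restrictive. The first cannot be checked in advance, and in the minimum-energy problem a rescaling of $R$ and the co-state leaves the state iterates of [24] unchanged.

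Later work has treated free endpoints and terminal penalties [23, 25], feasible controls [20], and truncated moment systems [4]. For a penalized Schrödinger problem, Baudouin and Salomon [6] proved convergence to a critical point, with a geometric rate when the control weight is large. Feng and Lu [14] obtain geometric convergence to the global optimum of a free-endpoint ensemble problem, again under sufficient regularization. To our knowledge, no such result is available for an exact ensemble endpoint and arbitrary weights.

In this paper, we consider the ensemble

$$\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)u(t)+\sum_{i=1}^m u_i(t)B_i(\beta)X(t,\beta),\qquad \beta\in K, \tag{1.1}$$

with a quadratic cost, and we give a modified iteration. Our main result, Theorem 4.4, shows that it approaches the globally optimal controls whenever the target can be reached. The rate is geometric if the optimal cost, as a function of the target, admits a quadratic lower bound that is exact at the given target. Such targets are dense in the reachable set. No controllability, closed range or smallness condition is imposed.

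The linear step is the prox-linear step of Fletcher and Burke [15, 8] for an exact penalty [9]. In finite dimensions, its convergence for tame data is due to Pauwels [21], and the links between quadratic growth, error bounds and linear rates are studied in [10, 11, 3]. Combining a growing penalty with a search over finite sets is also a classical idea. The main work here is to obtain a geometric rate although the constraint has a compact derivative, to show that the second-order condition needed for it holds automatically at the targets just described, and to make the search stop interfering with the iteration. The search can take very long before the geometric regime begins, and we claim no efficient bound on that time.

Section 2 describes the method. Section 3 proves convergence without trial controls, and Section 4 establishes global optimality with them. Section 5 treats generic continuum ensembles. Section 6 gives examples, including the Bloch system, and shows the limits of the results.

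## 2. Iterative method for bilinear ensembles

Let $K$ be a compact subset of a Euclidean space, carrying a finite measure of full support. A single system corresponds to a one-point set. Put $H=L^2(K;\mathbb R^n)$ and $U=L^2([0,T];\mathbb R^m)$. We assume that $A$ and the $B_i$ are bounded and measurable, and that $X_0$, $X_f$ and the columns $b_i$ of $B$ lie in $H$. Let $X_u$ solve (1.1) with $X_u(0)=X_0$. Given $Q\succeq0$ and $R\succ0$, the problem is

$$\min_{u\in U}\ J(u)=\frac12\int_0^T\big[\langle X_u,QX_u\rangle+u^TRu\big]\,dt\qquad\text{s.t.}\quad X_u(T)=X_f. \tag{P}$$

The substitution $u\mapsto R^{1/2}u$ preserves the form of (1.1), so we take $R=I$ without loss of generality. We write

$$J(u)=\tfrac12\|u\|^2+q(u),\qquad F(u)=X_u(T),\qquad G(u)=F(u)-X_f,$$

and call $u$ *feasible* if $G(u)=0$.

The derivative of $F$ is the input-to-state operator of a time-varying linear ensemble. Namely, $F'(u)v=Z(T)$, where

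$$\dot Z=\Big(A+\sum_i u_iB_i\Big)Z+\sum_i v_i(B_iX_u+b_i),\qquad Z(0)=0. \tag{2.1}$$

For $\nu\in H$, differentiating $\langle\lambda,Z\rangle$ gives

$$\begin{aligned}
&\big[\nabla J(u)+F'(u)^*\nu\big]_i=u_i+\langle\lambda,B_iX_u+b_i\rangle,\\
&\dot\lambda=-\Big(A+\sum_i u_iB_i\Big)^T\lambda-QX_u,\qquad\lambda(T)=\nu .
\end{aligned} \tag{2.2}$$

We call $u$ an *extremal* with multiplier $\nu$ if $\nabla J(u)+F'(u)^*\nu=0$. This is the normal form of Pontryagin's maximum principle.

**Lemma 2.1.** *The maps $F$ and $q$ are real analytic, and their derivatives of each order are bounded on bounded sets. Let $|v|_*=\max_t|\int_0^tv|$. For $u,w$ in a bounded set and all $v\in U$,*

$$\max_t\|X_u-X_w\|+|q(u)-q(w)|+\|F'(u)-F'(w)\|+\|\nabla q(u)-\nabla q(w)\|\le C|u-w|_*, \tag{2.3}$$

$$\|F'(u)v\|+\|F''(u)(v,\cdot)\|+\|q''(u)(v,\cdot)\|\le C|v|_*. \tag{2.4}$$

*Proof:* See Appendix 8.1. $\square$

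If $v_j\rightharpoonup0$, then $|v_j|_*\to0$ by the Arzelà–Ascoli theorem. Hence $F$, $F'$, $q$ and $\nabla q$ map weakly convergent sequences to norm convergent ones, and $J$ is weakly sequentially lower semicontinuous. Moreover, $F'(u)$ is compact, and the Hessian of $J+\langle\nu,F\rangle$ is the identity plus a compact operator.

### 2.1. The linear step

For $\kappa>0$, let

$$P_\kappa(u)=J(u)+\kappa\|G(u)\|.$$

Given $u$ and $\gamma\ge1$, put $L=F'(u)$, and let $d$ minimize the strongly convex function

$$M(d)=J(u)+\langle\nabla J(u),d\rangle+\frac\gamma2\|d\|^2+\kappa\|G(u)+Ld\|.$$

This is an optimal control problem for (2.1), and it is always uniquely solvable. With $r=G(u)+Ld$, the minimizer is characterized by the existence of $\nu\in H$ such that

$$\gamma d+\nabla J(u)+L^*\nu=0,\qquad\|\nu\|\le\kappa,\qquad\langle\nu,r\rangle=\kappa\|r\|. \tag{2.5}$$

Let $(s_j,\varphi_j,\psi_j)$ be a singular system of $L$, with $L\varphi_j=s_j\psi_j$, and put $\xi=\gamma^{-1}L\nabla J(u)-G(u)$. Then

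$$d=-\frac1\gamma\nabla J(u)+\sum_j\frac{s_j}{s_j^2+\alpha}\langle\xi,\psi_j\rangle\varphi_j. \tag{2.6}$$

Here $\alpha=0$ if $\xi$ lies in the closure of the range of $L$ and $\sum_js_j^{-4}\langle\xi,\psi_j\rangle^2\le(\kappa/\gamma)^2$. Otherwise $\alpha$ is the unique positive root of $\|(LL^*+\alpha)^{-1}\xi\|=\kappa/\gamma$. Indeed, (2.5) holds with $\nu=-\gamma(LL^*+\alpha)^{-1}\xi$ and $r=\alpha\nu/\gamma$, where the pseudoinverse is used if $\alpha=0$.

Starting from the value used in the previous step, and initially from $1$, we double $\gamma$ until

$$P_\kappa(u+d)\le M(d). \tag{2.7}$$

By (2.5), $\|d\|\le\|\nabla J(u)\|+\kappa\|L\|$. By Taylor's formula, for $u,z$ in a bounded set,

$$\Big|P_\kappa(z)-M(z-u)+\frac\gamma2\|z-u\|^2\Big|\le C(1+\kappa)\|z-u\|^2. \tag{2.8}$$

Thus the doubling terminates, and $\gamma$ stays bounded as long as $u$ and $\kappa$ do.

The step ends with the choice of any control $u^+$ satisfying

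$$\|u^+-u\|\le2\|d\|,\qquad P_\kappa(u^+)\le M(d)+\tfrac14\|d\|^2. \tag{2.9}$$

The choice $u^+=u+d$ is admissible. When $d\neq0$, so is the control obtained from any sufficiently long truncation of (2.6). All our results therefore cover truncated expansions. Strong convexity gives $M(d)\le M(0)-\frac12\|d\|^2$, and so

$$P_\kappa(u^+)\le P_\kappa(u)-\tfrac14\|d\|^2. \tag{2.10}$$

### 2.2. Iteration procedures

The *local iteration* repeats the linear step with a fixed $\kappa$, from an arbitrary $u^{(0)}\in U$.

The *global iteration* also uses trial controls. Let $W_N$ be the set of controls that are constant on each of $N$ equal subintervals of $[0,T]$ and whose components take values in $\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$. Note that $|W_N|\ge3^N$. Put $p_N(\kappa)=\min_{W_N}P_\kappa$. Starting from any $u^{(0)}$ and any $\kappa_1>0$, stage $N=1,2,\dots$ proceeds as follows.

1. Perform $|W_N|$ linear steps with weight $\kappa_N$. Alongside each, evaluate $J$ and $\|G\|$ at one new member of $W_N$.
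2. If $p_N(\kappa_N)-p_N(\kappa_N/2)>N^{-1/8}$, set $\kappa_{N+1}=\max\{\kappa_N,N^{1/4}\}$. Otherwise set $\kappa_{N+1}=\kappa_N$.
3. If the current control satisfies $P_{\kappa_{N+1}}(u)>p_N(\kappa_{N+1})+1/N$, replace it by a minimizer of $P_{\kappa_{N+1}}$ over $W_N$. We call this a *restart*.

In both procedures, $u^{(k)}$ is the control from which the $(k+1)$st linear step starts, and $d_k$ is the minimizer in that step. The index $k$ thus also counts the trial controls.

### 2.3. A special case: minimum-energy control

If $Q=0$ and $\gamma=1$, then $\xi=Lu-G(u)$, and (2.6) becomes

$$u+d=\sum_j\frac{s_j}{s_j^2+\alpha}\langle\xi,\psi_j\rangle\varphi_j.$$

For $\alpha=0$ this is the minimum-energy formula of [19, 24], applied to the linearized ensemble. When Picard's conditions fail, $\alpha$ is positive and the step remains well defined.

## 3. Convergence of the Local Iteration

In this section $\kappa$ is fixed and $P=P_\kappa$.

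**Lemma 3.1.** *In the local iteration, $\gamma$ stays bounded, $\sum_k\|d_k\|^2<\infty$, and $\{u^{(k)}\}$ is relatively compact. The cluster set is connected, and $P$ is constant on it. Every cluster point $u^*$ is an extremal with a multiplier satisfying $\|\nu\|\le\kappa$ and $\langle\nu,G(u^*)\rangle=\kappa\|G(u^*)\|$.*

*Proof:* By (2.10) and $P(u)\ge\frac12\|u\|^2$, the iterates are bounded and $\sum\|d_k\|^2<\infty$. Hence $\gamma$ is bounded, and (2.5) gives

$$u^{(k)}+\nabla q(u^{(k)})+F'(u^{(k)})^*\nu_k\to0.$$

Every subsequence has a further subsequence along which $u^{(k)}\rightharpoonup u^*$ and $\nu_k\rightharpoonup\nu$. Along it, the last two terms converge in norm by Lemma 2.1, and therefore so does $u^{(k)}$. Passing to the limit in (2.5) proves the assertions about $u^*$. The cluster set is connected because $u^{(k+1)}-u^{(k)}\to0$, and $P$ is constant on it because $P(u^{(k)})$ decreases. $\square$

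Let $u^*$ be a feasible extremal with multiplier $\nu$, and let $\Gamma$ be the Hessian of $J+\langle\nu,F\rangle$ at $u^*$. We call $(u^*,\nu)$ *nondegenerate* if $\langle\Gamma v,v\rangle>0$ for every nonzero $v\in\ker F'(u^*)$. The next lemma uses Hestenes' argument for Legendre forms [16]. Second-order conditions were applied to ill-posed problems by Ito and Jin [18].

**Lemma 3.2.** *If $(u^*,\nu)$ is nondegenerate, there are $\rho,c>0$ such that, near $u^*$,*

$$J(u)+\langle\nu,G(u)\rangle+\rho\|G(u)\|^2\ge J(u^*)+c\|u-u^*\|^2. \tag{3.1}$$

*For each $\kappa>\|\nu\|$, there is $c>0$ such that, near $u^*$,*

$$P_\kappa(u)-P_\kappa(u^*)\ge c\big(\|u-u^*\|^2+\|G(u)\|\big). \tag{3.2}$$

*Proof:* Let $L_*=F'(u^*)$. At $u^*$, the left side of (3.1) has zero gradient and Hessian $\Gamma+2\rho L_*^*L_*$. It suffices to show that this operator is coercive for some $\rho$.

Otherwise there are unit vectors $v_j\rightharpoonup v$ with $L_*v_j\to0$ and $\limsup\langle\Gamma v_j,v_j\rangle\le0$. Since $\Gamma-I$ is compact, $1+\langle(\Gamma-I)v,v\rangle\le0$. Thus $v\ne0$, $L_*v=0$ and $\langle\Gamma v,v\rangle\le0$, a contradiction.

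Finally, $P_\kappa$ exceeds the left side of (3.1) by at least $(\kappa-\|\nu\|-\rho\|G\|)\|G\|$, which gives (3.2). $\square$

The following estimate replaces the contraction inequality of [24].

**Lemma 3.3.** *Let $u^*\in U$ and $\bar\gamma\ge1$. Assume one of the following:*

*(a) $G(u^*)\ne0$;*

*(b) $K$ is finite;*

*(c) $G(u^*)=0$ and (3.2) holds near $u^*$.*

*Then there are $\theta\in[\frac12,1)$ and $C,\delta>0$ such that every linear step with $\|u-u^*\|\le\delta$, $\|d\|\le\delta$ and $\gamma\le\bar\gamma$ satisfies*

$$P(u^+)-P(u^*)\le C\|d\|^{1/\theta}. \tag{3.3}$$

*In case (c) one can take $\theta=\frac12$.*

*Proof:* By (2.9), it suffices to bound $M(d)-P(u^*)$. Put $w=u+d$. From (2.5), (2.8) and Taylor's formula,

$$M(d)=P(w)+O(\|d\|^2),\quad G(w)=r+O(\|d\|^2),\quad\nabla J(w)+F'(w)^*\nu=O(\|d\|). \tag{3.4}$$

*Case (a).* Near $u^*$ the function $P$ is analytic, and its Hessian is the identity plus a compact operator. For small $\delta$ we have $\nu=\kappa r/\|r\|$, so $\nabla P(w)=O(\|d\|)$ by (3.4). The Łojasiewicz–Simon inequality (Theorem 8.1) gives $|P(w)-P(u^*)|^\theta\le C\|d\|$, as required.

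*Case (b).* By (a), we may assume $G(u^*)=0$. We remove the corner of the norm by parametrizing the multiplier. The map $\pi(y)=2y/(1+\|y\|^2)$ sends the closed unit ball of $H$ onto itself. Define

$$\Psi(z,y)=J(z)+\kappa\langle\pi(y),G(z)\rangle,\qquad(z,y)\in U\times H.$$

This function is analytic. Since $\dim H<\infty$, its Hessian is the identity plus a compact operator. It equals $P(u^*)$ on the compact set $\{u^*\}\times\{\|y\|\le1\}$. Theorem 8.1 and a finite covering therefore give

$$|\Psi(z,y)-P(u^*)|^\theta\le C\|\nabla\Psi(z,y)\|$$

for $z$ near $u^*$ and $\|y\|\le1$.

Choose $y$ in the unit ball with $\kappa\pi(y)=\nu$. If $r\ne0$, then $y=r/\|r\|$ and $\pi'(y)$ is the orthogonal projection onto $y^\perp$. Hence $\pi'(y)^*r=0$ whether or not $r$ vanishes. By (3.4) and $\langle\nu,r\rangle=\kappa\|r\|$,

$$\nabla\Psi(w,y)=O(\|d\|),\qquad\Psi(w,y)=M(d)+O(\|d\|^2).$$

This proves (3.3).

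*Case (c).* Let $L_*=F'(u^*)$. Write $e=w-u^*=e_0+e_1$, with $e_0\in\ker L_*$ and $e_1\perp\ker L_*$, and put $h=\|e\|^2+\|G(w)\|$. Taylor's formula gives $\|L_*e_1\|\le Ch$. Since the range of $L_*$ need not be closed, this does not bound $\|e_1\|$ by a multiple of $h$.

However, for each $\varepsilon>0$ there is $C_\varepsilon$ such that

$$|v|_*\le\varepsilon\|v\|+C_\varepsilon\|L_*v\|\qquad\text{for all }v\perp\ker L_*.$$

If not, there would be unit vectors $v_j\perp\ker L_*$ with $L_*v_j\to0$ and $|v_j|_*>\varepsilon$. The first two properties force $v_j\rightharpoonup0$, which contradicts the third. Consequently

$$\|e\|\,|e_1|_*=o(h)\qquad\text{as }w\to u^*. \tag{3.5}$$

We now contract the two components at different speeds:

$$z_\tau=u^*+\tau e_0+\tau^2e_1,\qquad0\le\tau\le1.$$

For $v\in\ker L_*$ we have $P(u^*+sv)-P(u^*)=s\langle\nabla J(u^*),v\rangle+O(s^2)$. Since $u^*$ is a local minimizer, $\langle\nabla J(u^*),e_0\rangle=0$. By (2.4) and (3.5), every second-order term of $F$ or $q$ that contains $e_1$ is $o(h)$. With all derivatives taken at $u^*$, we obtain, uniformly in $\tau$,

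$$\begin{aligned}
G(z_\tau)&=\tau^2\big[L_*e_1+\tfrac12F''(e_0,e_0)\big]+o(h),\\
J(z_\tau)-J(u^*)&=\tau^2\big[\langle\nabla J,e_1\rangle+\tfrac12\|e_0\|^2+\tfrac12q''(e_0,e_0)\big]+\tfrac12\tau^4\|e_1\|^2+o(h).
\end{aligned}$$

Let $\Delta=P(w)-P(u^*)$, so that $\Delta\ge ch$ by (3.2). Comparing these expansions with those for $z_1=w$, and using $\tau^4\le\tau^2$, we find

$$P(z_\tau)-P(u^*)\le\tau^2\Delta+o(h).$$

Put $\tau=1-s$, so that $\|z_\tau-w\|\le2s\|e\|$. Since $d$ minimizes $M$, (2.8) gives $M(d)\le P(z_\tau)+C_1\|z_\tau-u\|^2$. Therefore

$$M(d)-P(u^*)\le\big[(1-s)^2+8C_1s^2/c\big]\Delta+o(h)+2C_1\|d\|^2.$$

Fix $s=(1+8C_1/c)^{-1}$, which makes the bracket equal to $1-s$. Then choose $\delta$ so small that the term $o(h)$ is at most $s\Delta/2$. By (2.7), $\Delta\le M(d)-P(u^*)$. It follows that $M(d)-P(u^*)\le(4C_1/s)\|d\|^2$. $\square$

**Theorem 3.4.** *Let $Q\succeq0$, $R\succ0$, $\kappa>0$ and $u^{(0)}\in U$ be arbitrary, and let $u^*$ be a cluster point of the local iteration. The whole sequence converges to the extremal $u^*$ if one of the conditions (a), (b), (c) holds, or if $u^*$ is feasible and $(u^*,\nu)$ is nondegenerate for some $\nu$. Under (c), and in particular in the nondegenerate case with $\|\nu\|<\kappa$, the convergence is geometric.*

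*Proof:* Assume (a), (b) or (c). We use the standard summation argument [2]. The numbers $\Delta_k=P(u^{(k)})-P(u^*)$ decrease to $0$. If $k$ is large and $\|u^{(k)}-u^*\|\le\delta$, then $\Delta_{k+1}^\theta\le C\|d_k\|$ by (3.3). By (2.10) and the concavity of $x\mapsto x^{1-\theta}$,

$$\|d_{k+1}\|^2\le4(\Delta_{k+1}-\Delta_{k+2})\le C\|d_k\|\big(\Delta_{k+1}^{1-\theta}-\Delta_{k+2}^{1-\theta}\big).$$

Hence $2\|d_{k+1}\|\le\|d_k\|+C(\Delta_{k+1}^{1-\theta}-\Delta_{k+2}^{1-\theta})$. As long as $u^{(l)},\dots,u^{(k)}$ remain in the $\delta$-ball, summation gives

$$\sum_{j=l}^{k+1}\|d_j\|\le2\|d_l\|+C\Delta_{l+1}^{1-\theta}.$$

Choose a large $l$ such that $\|u^{(l)}-u^*\|<\delta/2$ and the right side is below $\delta/4$. By (2.9) and induction, the iterates never leave the ball. Thus $\sum\|d_j\|<\infty$ and $u^{(k)}\to u^*$.

Under (c), we have $\Delta_{k+1}\le C\|d_k\|^2\le4C(\Delta_k-\Delta_{k+1})$ for large $k$. So $\Delta_k$ decays geometrically. Since $\|d_k\|\le2\Delta_k^{1/2}$, so does $\|u^{(k)}-u^*\|$.

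Finally, let $(u^*,\nu)$ be nondegenerate, with no bound on $\nu$. An infeasible cluster point would be the limit of the sequence by case (a), so all cluster points are feasible. They have the same cost, and by (3.1) $u^*$ is isolated among them. The cluster set is connected, hence equal to $\{u^*\}$. $\square$

For finite ensembles, a controllability assumption gives the exact endpoint for every $R$.

**Corollary 3.5.** *Let $K$ be finite and $u^{(0)}$ feasible. Suppose that (2.1) is controllable along every feasible control with cost at most $J(u^{(0)})$. Then, for all sufficiently large $\kappa$, the local iteration converges to a feasible extremal.*

*Proof:* Otherwise there are $\kappa_j\to\infty$ with infeasible limits $u_j$. We have $P_{\kappa_j}(u_j)\le J(u^{(0)})$. By Lemma 3.1, $\nabla J(u_j)+\kappa_jF'(u_j)^*y_j=0$ for some unit vectors $y_j$. Along a subsequence, $u_j\rightharpoonup u$ and $y_j\to y\ne0$. Then $u$ is feasible, $J(u)\le J(u^{(0)})$ and $F'(u)^*y=0$, contrary to controllability. $\square$

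## 4. Global Optimality

Let $\mathcal R=F(U)$ be the reachable set, and define

$$V(Y)=\inf\{J(u):F(u)=Y\}\in[0,\infty].$$

Put $V^*=V(X_f)$, and let $S$ be the set of globally optimal controls for (P).

A target $X_f\in\mathcal R$ is *calm* if, for some $\kappa_0$,

$$V(Y)\ge V^*-\kappa_0\|Y-X_f\|$$

for all $Y$ near $X_f$. It is *regular* if $V$ has a proximal subgradient there, that is, if for some $\nu\in H$ and $\rho>0$,

$$V(Y)\ge V^*-\langle\nu,Y-X_f\rangle-\rho\|Y-X_f\|^2 \tag{4.1}$$

for all $Y$ near $X_f$. Regular targets are calm. Since $V\ge0$, both inequalities extend to all $Y$ after enlarging $\kappa_0$ or $\rho$. In particular, calmness means that $P_{\kappa_0}\ge V^*$ on $U$ for some $\kappa_0$.

**Lemma 4.1.** *Let $X_f\in\mathcal R$. If $G(u_j)\to0$ and $\limsup J(u_j)\le V^*$, then $\{u_j\}$ is relatively compact and its cluster points lie in $S$. In particular, $S$ is nonempty and compact.*

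*Proof:* The sequence is bounded. The weak limit $u$ of any subsequence is feasible, so $V^*\le J(u)\le\liminf J(u_j)\le\limsup J(u_j)\le V^*$ along that subsequence. Since $q(u_j)\to q(u)$, we get $\|u_j\|\to\|u\|$, and the convergence is strong. $\square$

**Lemma 4.2.** *Fix $\nu\in H$ and let $\Lambda=J+\langle\nu,G\rangle$. For $u,w$ in a bounded set,*

$$\|u-w\|\le C\big(\|\nabla\Lambda(u)-\nabla\Lambda(w)\|+\|F(u)-F(w)\|\big). \tag{4.2}$$

*Proof:* Let $\lambda_u,\lambda_w$ be the co-states in (2.2). Put

$$f=\nabla\Lambda(u)-\nabla\Lambda(w),\qquad a(t)=\|X_u(t)-X_w(t)\|+\|\lambda_u(t)-\lambda_w(t)\|.$$

The states and co-states are uniformly bounded, so (2.2) gives $|u(t)-w(t)|\le|f(t)|+Ca(t)$. Integrate both the state and the co-state equations backward from $T$ and insert this bound. The result is

$$a(t)\le\|F(u)-F(w)\|+C\int_t^T\big[(1+|u|)a+|f|\big]\,ds.$$

Gronwall's inequality bounds $\max a$ by the right side of (4.2), and the claim follows. $\square$

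The next proposition is an ensemble version of facts known for finite-dimensional sub-Riemannian and control-affine problems [22, 1, 5].

**Proposition 4.3.** *A reachable target is regular if and only if its optimal control $u^*$ is unique and $(u^*,\nu)$ is nondegenerate for some multiplier $\nu$. The regular targets are dense in $\mathcal R$.*

*Proof:* Suppose (4.1) holds for all $Y$. Then every optimal control minimizes $\Lambda+\rho\|G\|^2$ over $U$, and hence satisfies $\nabla\Lambda=0$. By (4.2), there is only one optimal control $u^*$.

With $L_*=F'(u^*)$, the Hessian $\Gamma+2\rho L_*^*L_*$ is positive semidefinite. If $L_*v=0$ and $\langle\Gamma v,v\rangle\le0$, then $v$ lies in its kernel, so $\Gamma v=0$. Differentiating (4.2) at $u^*$ gives $\|v\|\le C(\|\Gamma v\|+\|L_*v\|)=0$. Thus $(u^*,\nu)$ is nondegenerate.

Conversely, let $S=\{u^*\}$ with $(u^*,\nu)$ nondegenerate, and take $\rho$ from (3.1). If (4.1) failed at points arbitrarily near $X_f$, there would be controls $u_j$ with $G(u_j)\to0$ and $\Lambda(u_j)+\rho\|G(u_j)\|^2<V^*$. Lemma 4.1 gives $u_j\to u^*$, contradicting (3.1).

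For density, let $Y_0=F(w)$ and $\rho>0$. By Lemma 2.1, $J+\rho\|F-Y_0\|^2$ has a minimizer $\hat u$. Its endpoint $\hat Y$ satisfies $V(\hat Y)=J(\hat u)$ and

$$V(Y)+\rho\|Y-Y_0\|^2\ge V(\hat Y)+\rho\|\hat Y-Y_0\|^2\qquad\text{for all }Y.$$

This is (4.1) at $\hat Y$, with $\nu=2\rho(\hat Y-Y_0)$. Also $\|\hat Y-Y_0\|^2\le J(w)/\rho$, which tends to $0$ as $\rho\to\infty$. $\square$

**Theorem 4.4.** *Consider the global iteration with arbitrary $Q\succeq0$, $R\succ0$, $X_f\in H$, $u^{(0)}\in U$ and $\kappa_1>0$.*

*(i) The endpoint error $\|F(u^{(k)})-X_f\|$ converges to $\operatorname{dist}(X_f,\mathcal R)$. If $X_f\in\overline{\mathcal R}\setminus\mathcal R$, then $J(u^{(k)})\to\infty$.*

*(ii) If $X_f\in\mathcal R$, then $J(u^{(k)})\to V^*$ and $\operatorname{dist}(u^{(k)},S)\to0$.*

*(iii) If $X_f$ is regular, there are only finitely many restarts. There exist $C>0$ and $\eta\in(0,1)$ such that the unique optimal control $u^*$ satisfies*

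$$\|u^{(k)}-u^*\|+\max_t\|X_{u^{(k)}}(t)-X_{u^*}(t)\|\le C\eta^k.$$

*(iv) If $K$ is finite and $X_f$ is calm, there are only finitely many restarts, and $u^{(k)}$ converges to one globally optimal control. For finite $K$, a reachable target is calm whenever (2.1) is controllable along each of its optimal controls.*

*Proof:* Fix $w\in U$. Average it over the $N$ subintervals, and round each value toward zero to a multiple of $1/N$. For large $N$, the result $w_N$ belongs to $W_N$, and

$$\|w_N\|\le\|w\|,\qquad|w-w_N|_*\le\|w\|\sqrt{T/N}+T\sqrt m/N.$$

By (2.3), for all $\kappa>0$ and all large $N$,

$$p_N(\kappa)\le P_\kappa(w)+C_w(1+\kappa)N^{-1/2}. \tag{4.3}$$

We have $\kappa_{N+1}\le\kappa_1+N^{1/4}$. By the restart rule and (2.10), every iterate of stage $N+1$ therefore satisfies

$$P_{\kappa_{N+1}}(u^{(k)})\le P_{\kappa_{N+1}}(w)+C'_wN^{-1/4}. \tag{4.4}$$

*Parts (i) and (ii).* Suppose first that the inequality in item 2 of the procedure holds infinitely often. Then $\kappa_N\to\infty$. Dividing (4.4) by $\kappa_{N+1}$ gives $\limsup\|G(u^{(k)})\|\le\|G(w)\|$ for every $w$, which is the first assertion of (i). If $X_f\in\mathcal R$, the choice $w\in S$ also gives $\limsup J(u^{(k)})\le V^*$.

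Suppose next that the inequality holds only finitely often, so that $\kappa_N=\kappa$ for large $N$. By (4.3), $p_N(\kappa)\to\min P_\kappa$ and $p_N(\kappa/2)\to\min P_{\kappa/2}$. These two minima are therefore equal. Since $P_{\kappa/2}=P_\kappa-\frac\kappa2\|G\|$, any minimizer of $P_\kappa$ is feasible. Hence $X_f\in\mathcal R$ and

$$\min P_{\kappa/2}=\min P_\kappa=V^*. \tag{4.5}$$

Now (4.4) and (4.5) yield

$$\tfrac\kappa2\|G(u^{(k)})\|\le P_\kappa(u^{(k)})-V^*\to0,$$

and again $\limsup J(u^{(k)})\le V^*$.

In both cases, Lemma 4.1 proves (ii). If $X_f\in\overline{\mathcal R}$ and a subsequence has bounded cost, then its weak cluster points are feasible. This completes (i).

*The weight stabilizes at calm targets.* Let $P_{\kappa_0}\ge V^*$. In the first case above, $\kappa_N\ge2\kappa_0$ for large $N$. Then (4.3), with $w\in S$, gives

$$p_N(\kappa_N)-p_N(\kappa_N/2)\le CN^{-1/4}<N^{-1/8}$$

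for all large $N$, a contradiction. So the second case occurs and (4.5) holds. From some stage on, $P_\kappa(u^{(k)})$ decreases to $V^*$. Consequently $\gamma$ is bounded and $\sum\|d_k\|^2<\infty$.

*Parts (iii) and (iv).* Under the hypotheses of (iv), every point of $S$ satisfies condition (b) of Lemma 3.3. Under those of (iii), $S=\{u^*\}$ by Proposition 4.3, and Lemma 3.2 gives (3.2) for some weight $\kappa'>\kappa$. The function $P_\kappa$ is a convex combination of $P_{\kappa/2}$ and $P_{\kappa'}$ with positive coefficients. By (4.5), it also satisfies (3.2), so $u^*$ satisfies condition (c).

In either situation, cover the compact set $S$ by finitely many of the neighborhoods given by Lemma 3.3. By (ii), for all large $k$, the output $u^+$ of the linear step from $u^{(k)}$ satisfies

$$P_\kappa(u^+)-V^*\le C\|d_k\|.$$

Let $\varepsilon_N\ge0$ be the value of $P_\kappa-V^*$ after the last linear step of stage $N$. For large $N$, monotonicity gives $\varepsilon_N\le C\|d_k\|$ for every step of that stage. There are at least $3^N$ such steps, so

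$$3^N\varepsilon_N^2\le C^2\sum_k\|d_k\|^2<\infty.$$

Thus $\varepsilon_N<1/N$ for large $N$. Since $p_N(\kappa)\ge V^*$, no further restart occurs. The remainder of the sequence is a local iteration, and Theorem 3.4 gives its convergence, at a geometric rate in (iii). The estimate for the trajectories follows from (2.3).

It remains to prove the criterion in (iv). If $X_f\in\mathcal R$ is not calm, there are $u_j$ with $J(u_j)+j\|G(u_j)\|<V^*$. By Lemma 4.1, a subsequence converges to some $u^*\in S$. If $F'(u^*)$ is onto, the implicit function theorem provides feasible controls within $C\|G(u_j)\|$ of $u_j$. Then $V^*\le J(u_j)+C'\|G(u_j)\|$, which is impossible for large $j$. $\square$

**Remark 1.** The hypothesis of (ii) is necessary, since (P) has no solution without it. By Proposition 4.3, part (iii) applies to a dense set of reachable targets for every ensemble and every choice of weights.

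## 5. Optimal Control of Continuum Ensembles

For a continuum of systems, the linearization (2.1) is never exactly controllable in $H$, because $F'(u)$ is compact. On the other hand, the final profile can carry enough information to determine the control. Nondegeneracy is then automatic.

**Theorem 5.1.** *Suppose that $F'(u)$ is injective for every $u$.*

*(i) For all weights, targets, initial controls and $\kappa>0$, the local iteration converges to an extremal. The rate is geometric if the limit is feasible and has a multiplier of norm less than $\kappa$.*

*(ii) If $F$ is also injective, then for every reachable target the global iteration converges to the unique optimal control. The rate is geometric whenever that control is an extremal.*

*Proof:* A feasible extremal is nondegenerate with any of its multipliers, because the kernel in the definition is trivial. By Lemma 3.1, a cluster point of the local iteration is therefore either infeasible or nondegenerate, and Theorem 3.4 proves (i). In (ii), $S$ is a single point. The assertions follow from Theorem 4.4(ii), Proposition 4.3 and Theorem 4.4(iii). $\square$

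**Theorem 5.2.** *Let $K$ be uncountable. Regard continuous data $D=(A,B,B_1,\dots,B_m,X_0)$ as an element of $C(K;\mathbb R^p)$, where $p$ is the number of entries. For $D$ in a dense $G_\delta$ set, $F$ and all the operators $F'(u)$ are injective.*

*Proof:* For positive integers $j,l$, let $\mathcal F_{j,l}$ be the family of holomorphic functions $f$ on $\{a\in\mathbb C^p:|a|<2j\}$ with $|f|\le1$ and $\max_{|a|\le j}|f(a)|\ge1/l$. Define

$$Z_{j,l}=\{D:\ \max|D|\le j\ \text{ and }\ f\circ D=0\text{ for some }f\in\mathcal F_{j,l}\}.$$

This set is closed by Montel's theorem.

It also has empty interior. Given $D$ and $\varepsilon>0$, the set $K$ contains a Cantor set on which $D$ varies by less than $\varepsilon$. Map that Cantor set continuously onto the closed $\varepsilon$-ball about one of the values of $D$ on it. By Tietze's theorem, this map extends to some $\tilde D$ with $\max|\tilde D-D|\le2\varepsilon$. A nonzero holomorphic function on a ball cannot vanish on an open subset of $\mathbb R^p$, so $\tilde D\notin Z_{j,l}$.

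By Baire's theorem, the complement of $\bigcup Z_{j,l}$ is a dense $G_\delta$. For $D$ in it, no nonzero entire function vanishes on $D(K)$.

Let $x(a,u)$ be the endpoint of the single system with data $a$. Both $x(a,u)$ and $\partial_ux(a,u)v$ are entire in $a$. If $F(u)=F(w)$, then $x(\cdot,u)-x(\cdot,w)$ vanishes on $D(K)$, by continuity and full support, and hence identically. If $F'(u)v=0$, then likewise $\partial_ux(\cdot,u)v$ vanishes identically.

Now take $A=sI$, all $B_i=0$, $X_0=0$, and let $B$ have one nonzero entry. With $v=u-w$ in the first case, we obtain

$$\int_0^Te^{s(T-t)}v_i(t)\,dt=0\qquad\text{for all }s\text{ and }i.$$

Therefore $v=0$. $\square$

## 6. Examples

**Example 1 (Need for a global step).** Consider $\dot z=(u_1+iu_2)z$ in $\mathbb C$, with $T=1$, $z(0)=1$, $z(1)=e^{i\phi}$, $Q=0$ and $R=\rho I$. The linearization is controllable along every control. For every $\rho>0$, each constant control $(0,\phi+2\pi j)$, $j\in\mathbb Z$, is an extremal and a strict local minimizer of (P). Thus an iteration that leaves all feasible extremals fixed cannot converge to the global optimum from every initial control, however large $R$ is.

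Similarly, take $m$ oscillators $\dot z_j=i(Eu)_jz_j$, with $E$ invertible, $z_j(0)=1$ and $z_j(1)=e^{i\phi_j}$. The minimum energy is

$$\tfrac12\min_{l\in\mathbb Z^m}|E^{-1}(\phi+2\pi l)|^2.$$

So (P) contains the closest vector problem for lattices, which is NP-hard [12].

**Example 2 (Bloch ensemble).** Let $\Omega_u=(u_2,u_1,0)^T$, and consider

$$\dot X=(\omega e_3+\Omega_u)\times X,\qquad X(0,\omega)=e_3,\qquad\omega\in[-1,1],$$

with Lebesgue measure. We show that $F'(u)$ is injective for every $u$, using the triangular representation familiar from inverse scattering. Theorem 5.1(i) then applies to every target and every initial pulse.

Let $\Phi(t,\omega)$ be the fundamental matrix, and let $\Phi_0(t,\omega)$ be the rotation through $\omega t$ about $e_3$. The matrix $\Theta=\Phi_0^{-1}\Phi$ satisfies

$$\Theta(t)-I=\int_0^t\Xi\,ds+\int_0^t\Xi\,(\Theta-I)\,ds,$$

where the entries of $\Xi$ are linear combinations of $u_i(s)e^{\pm i\omega s}$. By Plancherel's theorem and Gronwall's inequality, $\Phi(t,\cdot)-\Phi_0(t,\cdot)$ is bounded in $L^2(\mathbb R)$, uniformly in $t$. It is also entire, with norm at most $2e^{t|\operatorname{Im}\omega|}$. The Paley–Wiener theorem gives a kernel $k$, square integrable in $(t,s)$, such that

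$$\Phi(t,\omega)=\Phi_0(t,\omega)+\int_{-t}^te^{-i\omega s}k(t,s)\,ds.$$

For real $\omega$, the matrix $\Phi$ is a rotation, so

$$(F'(u)v)(\omega)=\Phi(T,\omega)\Big[\Big(\int_0^T\Phi(t,\omega)^T\Omega_v(t)\,dt\Big)\times e_3\Big].$$

If this vanishes on $[-1,1]$, the first two components of the integral vanish for all $\omega$, by analyticity. Multiply the integral by the row vector $(1,i,0)$ and invert the Fourier transform. For almost every $s\in[0,T]$, we obtain

$$v_2(s)+iv_1(s)=-\int_s^T(1,i,0)\,k(t,s)^T\Omega_v(t)\,dt.$$

Hence $|v(s)|^2\le g(s)\int_s^T|v|^2$ for some $g\in L^1$, and Gronwall's inequality gives $v=0$.

The target $X_f=e_1$ used in [24, Example 3] is not exactly reachable, by the analyticity obstruction of [7]. Indeed, the third component of $X_u(T,\omega)$ is entire. It tends to $1$ as $\omega\to+\infty$, because $\Theta\to I$ by the Riemann–Lebesgue lemma and Gronwall's inequality. It therefore cannot vanish on an interval.

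This target does lie in $\overline{\mathcal R}$, as one sees from the pulses with $u_2=0$ and $u_1=\frac{\pi}{2\varepsilon}\mathbf 1_{[T-\varepsilon,T]}$. By Theorem 4.4(i), the global iteration drives the endpoint error to zero while the cost tends to infinity.

**Example 3 (Sharpness of Theorem 4.4(ii)).** Let $T=1$, $Q=0$, $R=I$ and $K=[0,1]$ with Lebesgue measure. Consider

$$\dot z=iu_3z,\qquad\dot y_1=(\beta+u_3)y_1+u_1,\qquad\dot y_2=(\beta-u_3)y_2+u_2,$$

starting from $(1,0,0)\in\mathbb C\times\mathbb R^2$. The operator $(\mathcal Ew)(\beta)=\int_0^1e^{\beta(1-t)}w(t)\,dt$ is compact and injective. Hence

$$\mathcal Y=\{(-1,\mathcal Ew_1,\mathcal Ew_2):\ |w_1|,|w_2|\le1\text{ a.e.}\}$$

is compact.

Put $\phi(t)=\int_t^1u_3$. A control reaches the target given by $(w_1,w_2)$ exactly when $\phi(0)\in\pi+2\pi\mathbb Z$, $u_1=e^{-\phi}w_1$ and $u_2=e^{\phi}w_2$. So $\mathcal Y\subset\mathcal R$, and the cost of such a control is

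$$\frac12\int_0^1\big(\dot\phi^2+e^{-2\phi}w_1^2+e^{2\phi}w_2^2\big)\,dt.$$

Let $\mathcal Y_+$ consist of the targets for which $|w_1|\equiv1$ and $|w_2|$ is a constant less than $1$. For these, replacing $\phi$ by $|\phi|$ strictly lowers the cost unless $\phi\ge0$. Every optimal control therefore has $\int_0^1u_3\ge\pi$. Exchanging the roles of $w_1$ and $w_2$ defines a set $\mathcal Y_-$, on which every optimal control has $\int_0^1u_3\le-\pi$. Both sets are dense in $\mathcal Y$, because functions of constant modulus $b$ are weakly dense in $\{|w|\le b\}$.

Now consider any deterministic method that receives approximations $Y_1,Y_2,\dots$ with $\|Y_j-X_f\|<2^{-j}$ and computes each iterate after reading finitely many of them. Suppose that its iterates approach the optimal set for every $X_f\in\mathcal Y$ and every such list. We construct an input on which they do not converge.

Assume that finitely many entries have been fixed, together with a nonempty relatively open set $O\subset\mathcal Y$ whose closure consists of targets compatible with them. Initially the list is empty and $O=\mathcal Y$. Choose $Y\in O\cap\mathcal Y_+$ and continue the list by $Y,Y,\dots$. Some iterate, later than all those considered so far, has $\int u_3>1$. Fix the entries read up to then, including at least one new entry, and shrink $O$ to a neighborhood of $Y$ whose closure is compatible with them. Repeat with $\mathcal Y_-$, and continue alternately.

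By compactness, some target in $\mathcal Y$ is compatible with the resulting infinite list. On this input, $\int u_3$ exceeds $1$ infinitely often and is below $-1$ infinitely often. Thus no such method converges to a single optimal control for all reachable targets.

## 7. Conclusion

We have given an iterative method for fixed-endpoint optimal control of bilinear ensembles that approaches the set of global optima for every reachable target, with arbitrary weights and no controllability assumption. At regular targets, which are dense in the reachable set, the optimum is unique and the convergence is geometric. For finite ensembles with calm targets, and for generic continuum ensembles with reachable targets, the whole sequence converges to an optimum. The constants in the geometric rate depend on the problem, and we do not claim such a rate at targets that are not regular.

## 8. Appendix

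### 8.1. Proof of Lemma 2.1

Append the constant coordinate $1$ to the state. Then (1.1) becomes a homogeneous equation on $H\oplus\mathbb R$ with bounded coefficient operators $\hat A$ and $\hat B_i$. The Peano–Baker series for its transition operator $\Phi_u(t,s)$ converges uniformly on bounded sets of complex controls, and

$$\|\Phi_u(t,s)\|\le e^{C(1+\|u\|)}.$$

This proves analyticity, and Cauchy's estimates bound the derivatives on bounded sets.

Next,

$$\Phi_u(t,s)-\Phi_w(t,s)=\sum_i\int_s^t(u_i-w_i)(\tau)\,\Phi_u(t,\tau)\hat B_i\Phi_w(\tau,s)\,d\tau.$$

For $u,w$ in a bounded set, the operator factor is uniformly bounded, and its derivative in $\tau$ is bounded in $L^1$. Integration by parts gives

$$\|\Phi_u(t,s)-\Phi_w(t,s)\|\le C|u-w|_*.$$

By (2.1) and (2.2), the state, $q(u)$, the kernel of $F'(u)$ and $\nabla q(u)$ are sums and integrals of products of these transition operators, their adjoints and fixed bounded data. This proves (2.3). Taking $w=u+\varepsilon v$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives (2.4). $\square$

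### 8.2. The Łojasiewicz–Simon inequality

**Theorem 8.1** (see [13]). *Let $f$ be a real analytic function near a point $x^*$ of a real Hilbert space, and suppose that its Hessian at $x^*$ is Fredholm of index zero. Then there are $\theta\in[\frac12,1)$ and $C>0$ such that, for all $x$ near $x^*$,*

$$|f(x)-f(x^*)|^\theta\le C\|\nabla f(x)\|.$$

The result is usually stated at critical points. At other points it follows from the continuity of $\nabla f$.

## Bibliography

[1] A. Agrachev, "Any sub-Riemannian metric has points of smoothness," *Dokl. Math.*, vol. 79, 2009.

[2] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[3] Y. Bai, J. Duchi, and S. Mei, "Proximal algorithms for constrained composite optimization, with applications to solving low-rank SDPs," arXiv:1903.00184, 2019.

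[4] L. S. Baker, A. L. P. de Lima, A. Zlotnik, J.-S. Li, and M. J. Martin, "Convergence of iterative quadratic programming for robust fixed-endpoint transfer of bilinear systems," arXiv:2403.18131, 2024.

[5] D. Barilari and F. Boarotto, "On the set of points of smoothness for the value function of affine optimal control problems," *SIAM J. Control Optim.*, vol. 56, 2018.

[6] L. Baudouin and J. Salomon, "Constructive solution of a bilinear optimal control problem for a Schrödinger equation," *Systems Control Lett.*, vol. 57, 2008.

[7] K. Beauchard, J.-M. Coron, and P. Rouchon, "Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations," *Comm. Math. Phys.*, vol. 296, 2010.

[8] J. V. Burke, "Descent methods for composite nondifferentiable optimization problems," *Math. Program.*, vol. 33, 1985.

[9] J. V. Burke, "Calmness and exact penalization," *SIAM J. Control Optim.*, vol. 29, 1991.

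[10] D. Drusvyatskiy and A. D. Ioffe, "Quadratic growth and critical point stability of semi-algebraic functions," arXiv:1309.1446, 2013.

[11] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, 2018.

[12] P. van Emde Boas, "Another NP-complete partition problem and the complexity of computing short vectors in a lattice," Tech. Rep. 81-04, University of Amsterdam, 1981.

[13] P. M. N. Feehan and M. Maridakis, "Łojasiewicz–Simon gradient inequalities for analytic and Morse–Bott functions on Banach spaces," *J. Reine Angew. Math.*, vol. 765, 2020.

[14] Y. Feng and J. Lu, "State-space models through the lens of ensemble control," arXiv:2603.13587, 2026.

[15] R. Fletcher, "A model algorithm for composite nondifferentiable optimization problems," *Math. Program. Stud.*, vol. 17, 1982.

[16] M. R. Hestenes, "Applications of the theory of quadratic forms in Hilbert space to the calculus of variations," *Pacific J. Math.*, vol. 1, 1951.

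[17] E. P. Hofer and B. Tibken, "An iterative method for the finite-time bilinear-quadratic control problem," *J. Optim. Theory Appl.*, vol. 57, 1988.

[18] K. Ito and B. Jin, "A new approach to nonlinear constrained Tikhonov regularization," arXiv:1109.0654, 2011.

[19] J.-S. Li, "Ensemble control of finite-dimensional time-varying linear systems," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[20] W. Miao and J.-S. Li, "A convex-geometric approach to ensemble control analysis and design in a Hilbert space," arXiv:2003.09987, 2020.

[21] E. Pauwels, "The value function approach to convergence analysis in composite optimization," arXiv:1604.01654, 2016.

[22] L. Rifford and E. Trélat, "Morse–Sard type results in sub-Riemannian geometry," *Math. Ann.*, vol. 332, 2005.

[23] A. Scagliotti, "Optimal control of ensembles of dynamical systems," *ESAIM Control Optim. Calc. Var.*, vol. 29, 2023.

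[24] S. Wang and J.-S. Li, "Fixed-endpoint optimal control of bilinear ensemble systems," arXiv:1601.03329, 2016.

[25] S. Wang and J.-S. Li, "Free-endpoint optimal control of inhomogeneous bilinear ensemble systems," arXiv:1612.00090, 2016.
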